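# Modified projected Gauss-Newton method for constrained nonlinear least-squares: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of both convergence theorems of Nabou, Toma and Necoara for the modified projected Gauss-Newton method: the global stationarity guarantee and the rates under the Kurdyka-Łojasiewicz (KL) property. Both follow from one chain of two inequalities, which places the regularized value of a proximal point between two consecutive objective values. No weak convexity, comparison of step lengths or lemma on implicit recurrences is needed. The same estimates give superlinear convergence when the KL parameter exceeds two, and convergence of the iterates when it exceeds one. Finally, we check the hypotheses for the power flow problem.

## I. Introduction

Data fitting, parameter estimation and power flow computations all lead to problems of the form:

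$$
\min_{x\in\mathbb R^n} f(x):=\|F(x)\|+I_{\mathbf C}(x), \tag{1}
$$

where $F:\mathbb R^n\to\mathbb R^m$ is differentiable and $I_{\mathbf C}$ is the indicator function of a nonempty closed convex set $\mathbf C$. For $\mathbf C=\mathbb R^n$, Nesterov [2] introduced the iteration:

$$
x^+=\arg\min_{y\in\mathbf C}\ \|F(x)+\nabla F(x)(y-x)\|+\frac M2\|y-x\|^2 .
$$

Nabou, Toma and Necoara [1] studied the constrained version, called MPG-N, without any nondegeneracy condition on the Jacobian. They proved an $\mathcal O(k^{-1/2})$ stationarity bound and, under the KL property, linear or sublinear rates in function values.

The obstacle is that the subgradients of $f$ at the iterates need not become small. The proof in [1] therefore works at a proximal point $y_{k+1}$ of $x_k$, defined through the weak convexity results of [3]. It bounds $\|y_{k+1}-x_k\|$ by the step length $\|x_{k+1}-x_k\|$, and the step length by the decrease of $f$. This leads to an implicit recurrence with two different powers, whose solution is imported from [4]. The higher-order analyses [4], [5] do without weak convexity, but keep the comparison of lengths. Convergence of the iterates of such schemes was obtained in [6] from the KL property of the value function of the subproblem, and recently in [7] from approximate subdifferentials of weakly convex functions.

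This raises the question of how much of that machinery the rates require. We show that two changes remove it. First, we test the minimality of $y_{k+1}$ against $x_k$ instead of $x_{k+1}$, which bounds $\|y_{k+1}-x_k\|$ directly by the decrease of $f$. Second, we estimate the gap in function values at $x_k$ instead of $x_{k+1}$. The recurrence then becomes explicit, and a tangent-line inequality solves it. We obtain Theorems 1 and 2 of [1] at full strength, without invoking any external result. We also verify that $y_{k+1}$ lies in the region where the KL inequality holds, a point left implicit in [1].

The ingredients have precedents, and our contribution is the shorter route through them. The point $y_{k+1}$ and the left inequality of our chain (7) appear in [1], and that inequality goes back to [2]. The closest idea to our first change is due to Drusvyatskiy, Ioffe and Lewis [8], who certify near-stationarity by the decrease of the model, using Ekeland's principle. Measuring progress at a proximal point is central to [9], and the KL inequality is applied there in [1], [10], [11]. The treatment of the explicit recurrence [12] and the localization argument [13] are classical.

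*Content.* Section II fixes the notation. Section III recalls the algorithm and contains the proofs of both theorems. Section IV treats the power flow problem.

## II. Notations and preliminaries

Norms of vectors are Euclidean, and norms of matrices are the induced ones. For $\mu>0$ we write:

$$
\operatorname{prox}_{\mu f}(x)=\arg\min_y\ f(y)+\frac\mu2\|y-x\|^2 .
$$

Since $f$ is proper, lower semicontinuous and nonnegative, this is a nonempty subset of $\mathbf C$. We never use that it is a singleton.

**Definition 1.** For $x\in\mathbf C$, the Fréchet subdifferential $\widehat\partial f(x)$ consists of the vectors $g$ such that $f(z)\ge f(x)+\langle g,z-x\rangle+o(\|z-x\|)$ as $z\to x$. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $g_j\in\widehat\partial f(z_j)$ with $z_j\to x$ and $f(z_j)\to f(x)$. We set $S_f(x)=\operatorname{dist}(0,\partial f(x))$, and call $x$ stationary if $0\in\partial f(x)$.

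**Definition 2.** Let $\Omega\subseteq\mathbf C$ be a nonempty compact set on which $f$ equals a constant $f_*$. The function $f$ has the KL property on $\Omega$ with parameter $q>0$ if there are $\sigma_q,\rho,\epsilon>0$ such that:

$$
f(x)-f_*\le\sigma_q\,S_f(x)^q\quad\text{whenever }\operatorname{dist}(x,\Omega)\le\rho,\ \ f_*<f(x)<f_*+\epsilon. \tag{2}
$$

This is the definition in [1], where nonemptiness is implicit because $\Omega$ determines $f_*$. The inequality in (2) holds trivially when $f(x)\le f_*$.

## III. Modified projected Gauss-Newton method

**Assumption 1.** There is $L_F>0$ such that $\|\nabla F(x)-\nabla F(y)\|\le L_F\|x-y\|$ for all $x,y\in\mathbf C$.

Unlike [1], we do not assume that a minimizer exists. Integrating along the segment $[x,y]\subseteq\mathbf C$ gives $\|F(y)-F(x)-\nabla F(x)(y-x)\|\le\frac{L_F}2\|y-x\|^2$, and hence:

$$
\Big|\,f(y)-\|F(x)+\nabla F(x)(y-x)\|\,\Big|\le\frac{L_F}2\|y-x\|^2\qquad\forall x,y\in\mathbf C. \tag{3}
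$$

Define the model $\Psi_M(y;x)=\|F(x)+\nabla F(x)(y-x)\|+\frac M2\|y-x\|^2$.

> **MPG-N algorithm [1].** Fix $x_0\in\mathbf C$ and $L_0,\delta>0$. For $k\ge0$, select $M_k\in[L_0,2L_F]$ so that the point
>
> $$x_{k+1}=\arg\min_{y\in\mathbf C}\Psi_{M_k}(y;x_k) \tag{4}$$
>
> passes the test
>
> $$f(x_{k+1})+\frac\delta2\|x_{k+1}-x_k\|^2\le\Psi_{M_k}(x_{k+1};x_k). \tag{5}$$

By (3), the test is passed whenever $M_k\ge L_F+\delta$. If a line search only guarantees $M_k\le\bar M$, everything below holds with $L_F+\bar M$ in place of $3L_F$.

### A. Convergence analysis

Throughout, Assumption 1 holds and $(x_k)_{k\ge0}$ is generated by MPG-N. As in [1], fix any $\mu>3L_F$, and set:

$$
y_{k+1}\in\operatorname{prox}_{\mu f}(x_k),\qquad r_k=\|y_{k+1}-x_k\|,\qquad \gamma=\mu-3L_F. \tag{6}
$$

**Lemma 1.** *For every $k\ge0$ we have:*

$$
f(x_{k+1})+\frac\delta2\|x_{k+1}-x_k\|^2\ \le\ f(y_{k+1})+\frac{3L_F}2r_k^2\ \le\ f(x_k)-\frac\gamma2r_k^2. \tag{7}
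$$

*Moreover, $\mu(x_k-y_{k+1})\in\widehat\partial f(y_{k+1})$, so that $S_f(y_{k+1})\le\mu r_k$.*

*Proof.* By (5), (4) and (3), in this order, the left side of (7) is at most:

$$
\Psi_{M_k}(x_{k+1};x_k)\le\Psi_{M_k}(y_{k+1};x_k)\le f(y_{k+1})+\frac{L_F+M_k}2r_k^2 .
$$

Since $M_k\le2L_F$, the left inequality follows. Next, the definition of $y_{k+1}$ says:

$$
f(y_{k+1})+\frac\mu2r_k^2\le f(z)+\frac\mu2\|z-x_k\|^2\qquad\forall z.
$$

Taking $z=x_k$ gives the right inequality. Expanding the square around $y_{k+1}$ gives $f(z)\ge f(y_{k+1})+\langle\mu(x_k-y_{k+1}),z-y_{k+1}\rangle-\frac\mu2\|z-y_{k+1}\|^2$, which proves the inclusion. ∎

The two ends of (7) yield:

$$
\frac\delta2\|x_{k+1}-x_k\|^2+\frac\gamma2r_k^2\le\Delta_k:=f(x_k)-f(x_{k+1}). \tag{8}
$$

Thus $f(x_k)$ is nonincreasing, with a limit $f_*\ge0$. In particular $\Delta_k$, $r_k$ and $\|x_{k+1}-x_k\|$ all tend to zero.

**Theorem 1** ([1, Theorem 1]). *For every $k\ge1$:*

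$$
\min_{j=1:k}S_f(y_j)\le\mu\sqrt{\frac{2(f(x_0)-f_*)}{\gamma k}} .
$$

*Every limit point of $(x_k)_{k\ge0}$ is stationary for (1).*

*Proof.* By Lemma 1 and (8), $S_f(y_{j+1})^2\le2\mu^2\Delta_j/\gamma$. Summing over $j=0:k-1$ gives the bound. If $x_k\to\bar x$ along a subsequence, then along it $y_{k+1}\to\bar x$, and $f(y_{k+1})\to f(\bar x)$ because $f$ is continuous on the closed set $\mathbf C$. The Fréchet subgradients $\mu(x_k-y_{k+1})$ tend to zero, so $0\in\partial f(\bar x)$. ∎

### B. Better rates under KL

Let $\Omega(x_0)$ be the set of limit points of $(x_k)_{k\ge0}$. By continuity, $f=f_*$ on this set. Write $e_k=f(x_k)-f_*\ge0$, so that $\Delta_k=e_k-e_{k+1}$.

**Theorem 2** ([1, Theorem 2]). *Suppose that $f$ has the KL property on $\Omega(x_0)$ with parameter $q>0$. Then there are $c\in(0,1)$ and $k_0$ such that, for all $k>k_0$:*

- *if $q\ge2$, then $e_{k+1}\le(1-c)\,e_k$;*
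- *if $q<2$, then $e_k\le\Big(\dfrac{q}{(2-q)\,c\,(k-k_0)}\Big)^{\frac q{2-q}}=\mathcal O\big(k^{-\frac q{2-q}}\big)$.*

*Proof.* We first check that (2) applies at $y_{k+1}$ for all large $k$. The shell $\{x:\rho/4\le\operatorname{dist}(x,\Omega(x_0))\le\rho/2\}$ is compact and contains no limit point, so it is visited only finitely often. The iterates come within $\rho/4$ of $\Omega(x_0)$ infinitely often, and their steps are eventually too short to jump over the shell. Hence they eventually stay within $\rho/4$. Since $r_k\to0$ and $f(y_{k+1})\le f(x_k)\to f_*$, the claim follows.

For large $k$, the left inequality of (7), then (2) with $S_f(y_{k+1})\le\mu r_k$, and then (8) give:

$$
e_{k+1}\le\sigma_q(\mu r_k)^q+\frac{3L_F}2r_k^2\le A\,\Delta_k^{q/2}+\frac{3L_F}\gamma\Delta_k, \tag{9}
$$

where $A=\sigma_q(2\mu^2/\gamma)^{q/2}$. Put $\alpha=\max\{1,2/q\}$ and add $\Delta_k$ to both sides. As soon as $\Delta_k\le1$, we get $e_k\le(A+\mu/\gamma)\Delta_k^{1/\alpha}$. With $c=(A+\mu/\gamma)^{-\alpha}\in(0,1)$ and some $k_0$, this reads:

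$$
e_k-e_{k+1}\ge c\,e_k^{\alpha}\qquad\forall k\ge k_0. \tag{10}
$$

If $q\ge2$, then $\alpha=1$ and we are done. If $q<2$, we may assume that every $e_k$ is positive, since the sequence stays at zero once it gets there. The convex function $t\mapsto t^{1-\alpha}$ lies above its tangent at $e_k$, so:

$$
e_{k+1}^{1-\alpha}-e_k^{1-\alpha}\ge(\alpha-1)\,e_k^{-\alpha}(e_k-e_{k+1})\ge(\alpha-1)\,c .
$$

Summing gives $e_k^{1-\alpha}\ge(\alpha-1)\,c\,(k-k_0)$, which is the claim because $\alpha-1=(2-q)/q$. ∎

This completes the proof of both theorems of [1]. The same estimates give two further conclusions.

**Corollary 1.** *Under the hypotheses of Theorem 2:*

1. *if $q>2$, then $e_{k+1}=o(e_k)$;*
2. *if $q>1$, then $(x_k)_{k\ge0}$ has finite length and converges to a stationary point.*

*Proof.* For the first claim, (9) and $\Delta_k\le e_k$ give $e_{k+1}\le\big(Ae_k^{q/2-1}+3L_F/\gamma\big)e_k$ for large $k$. The first term in the parentheses tends to zero. The second is as small as we wish, because $\mu>3L_F$ is arbitrary and the iterates do not depend on it.

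For the second claim, note that $\alpha<2$. If $e_k=0$, then $x_{k+1}=x_k$ by (8). Otherwise, for $k\ge k_0$, (8) and (10) give:

$$
\sqrt{\delta c/2}\;\|x_{k+1}-x_k\|\le\sqrt{c\,\Delta_k}\le\Delta_k\,e_k^{-\alpha/2}\le\int_{e_{k+1}}^{e_k}t^{-\alpha/2}\,dt .
$$

These integrals have a finite sum, and the limit is stationary by Theorem 1. ∎

The second claim is Łojasiewicz's length argument. Results of this kind for the present class of methods are known, see [6], [7].

## IV. Power flow analysis

In the power flow problem of [1], the variable $x=(u,\theta)$ collects the voltage magnitudes and angles, and $\mathbf C$ is a compact box. The components of $F$ are the active and reactive power mismatches, which are polynomials in the $u_i$ and in the sines and cosines of the $\theta_i-\theta_j$. Hence $F$ is real analytic, Assumption 1 holds, and $\Omega(x_0)$ is nonempty and compact.

To verify the KL property we use [14, Theorem 3.1], which plays no role in Section III. It states the following. Let $f$ be subanalytic, with closed domain, and continuous on its domain, and let $\bar x$ be stationary. Then there are $\kappa>0$ and $\beta\in[0,1)$ such that $|f(x)-f(\bar x)|^\beta\le\kappa S_f(x)$ for all $x\in\operatorname{dom}f$ near $\bar x$ with $f(x)\ne f(\bar x)$.

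Our $f$ qualifies, since its graph $\{(x,t):x\in\mathbf C,\ t\ge0,\ t^2=\|F(x)\|^2\}$ is semianalytic. By Theorem 1, the result applies at every point of $\Omega(x_0)$. Cover this set by finitely many of the resulting open neighborhoods, and choose $\beta\in(0,1)$ at least as large as all their exponents. Then (2) holds with $\epsilon=1$, $q=1/\beta>1$ and $\rho$ small enough.

Therefore the rates of Theorem 2 apply to every run of MPG-N on this problem, and the iterates converge to a stationary point. That point need not solve the power flow equations.

## V. Conclusion

The convergence theorems for MPG-N reduce to the chain (7). Summing it gives the global stationarity bound. Combining it with the KL inequality gives the explicit recurrence (10), from which the rates in function values and, for $q>1$, the convergence of the iterates follow directly.
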